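\documentclass[11pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\re}{Re}
\newcommand{\ML}{{\mathrm{ML}}}
\newcommand{\avg}{{\mathrm{avg}}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\title{Meta-Learning at the Edge of Stability:\\
A Sharp Law for the Pre-Adaptation Cost of MAML-LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the minimizer of the model-agnostic meta-learning (MAML) objective for linear quadratic regulators (LQR) performs \emph{before} it is adapted. At inner step-size $\eta=0$, the minimizer is nearly optimal for every task when the tasks are similar. We show that the limit $\eta\to0$ is singular. For every controllable plant with invertible dynamics and independent inputs, there are open sets of arbitrarily similar costs on which the pre-adaptation cost of every minimizer diverges. For single-input plants with $n$ states, its worst-case order is exactly $\eta^{-n/(n+1)}$. The upper bound needs no heterogeneity assumption and comes with a stability margin of order $\sqrt\eta$. It follows from a gradient domination inequality for bounded gains with the optimal exponent $1+1/n$. Adding the average cost to the objective with a weight of order $\sqrt\eta$ removes the divergence, and no smaller order does.
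\end{abstract}

\section{Introduction}

Model-agnostic meta-learning (MAML) \citep{finn2017} looks for a policy that performs well on each task after one policy gradient (PG) step. Its objective scores only the adapted policies. In control, however, the initial policy matters too, because it must run on the plant while the data for the PG step are collected. This raises a basic question for the linear quadratic regulator (LQR): \emph{how bad can the MAML-optimal controller $K^\star_\ML$ be before adaptation?}

The expected answer is that it is good when the tasks are similar and the inner step-size $\eta$ is small. \citet{toso2024} analyze a MAML-LQR algorithm whose iterates stay in a sub-level set of the task costs and approach the task-specific optima up to a heterogeneity bias. Their Theorems 3 and 4 also state a bound of this kind for $K^\star_\ML$ itself. The proof applies estimates from the sub-level set at $K^\star_\ML$, and thus presumes that the minimizer lies there. \citet{stamouli2025} prove the analogous bound at $\eta=0$, where the objective is the average cost; see also \citet{fujinami2025}. \citet{musavi2023} prove convergence of MAML-LQR to a stationary point.

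We show that the presumption can fail for all small $\eta$. The LQR gradient is unbounded near the boundary of the stabilizing set. A small step-size can therefore produce a long step, and the length of that step depends on the task. MAML can gain by starting from a barely stabilizing controller. The closest earlier observation is due to \citet{molybog2021}. They plot a scalar single-task objective with two additional global minimizers that reach the optimum in one step, and show that these become spurious local minima when the costs are rescaled. We show that such points can be strictly better than all well-behaved controllers, and we determine how costly they can be.

This requires a lower bound on the gradient at high cost. The gradient domination inequality of \citet{fazel2018} and \citet{bu2019} gives $\|\nabla J\|\gtrsim (J-J^\star)^{1/2}$. \citet{sontag2025} surveys its variants, and \citet{liu2026} studies PG flows near the boundary under weak excitation. To our knowledge, the true order of growth of the gradient at the boundary has not been determined.

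\medskip
\noindent\textbf{Contributions:} With $n$ denoting the state dimension, we prove the following.
\begin{itemize}
\item For bounded gains and large cost, $\|\nabla J\|\gtrsim J^{1+1/n}$, and this exponent is optimal for every controllable task (Theorem~\ref{thm:grad}). For single-input tasks, it bounds the pre-adaptation cost by $O(\eta^{-n/(n+1)})$ at any heterogeneity level (Theorem~\ref{thm:upper}). The classical inequality gives only $O(\eta^{-2})$.
\item The pre-adaptation cost of $K^\star_\ML$ diverges on open sets of arbitrarily similar costs, for any number of inputs (Theorem~\ref{thm:all}). With one input, all the closed-loop poles can converge to $\pm1$. We find the exact rate, which attains the upper bound in every dimension (Theorem~\ref{thm:sharp}).
\item A penalty on the pre-adaptation cost restores the expected guarantee, and $\sqrt\eta$ is the smallest order of weight that always does so (Corollary~\ref{cor:repair}).
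\end{itemize}

\section{The MAML-LQR Problem and Its Pre-Adaptation Cost}

An LQR task is a tuple $(A,B,Q,R)$ with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times n_u}$ and $Q,R\succ0$. The dynamics are $x_{t+1}=Ax_t+Bu_t$ with $u_t=-Kx_t$. The matrix $\Sigma_0=\mathbb E[x_0x_0^\top]\succeq\mu I$, $\mu>0$, is fixed throughout. We write
\[
F=A-BK,\qquad Q_K=Q+K^\top RK,\qquad \cK=\{K:\rho(F)<1\}.
\]
The cost is $J(K)=\mathbb E\sum_{t\ge0}x_t^\top Q_Kx_t$, which is $+\infty$ outside $\cK$. Its minimizer is $K^\star$ and its minimum is $J^\star$. Gains and gradients carry the Frobenius norm. Given $M$ tasks, the MAML-LQR objective of \citet{toso2024} is
\begin{equation}\label{eq:maml}
J_\ML(K)=\frac1M\sum_{i=1}^M J^{(i)}(\bar K^{(i)}),\qquad \bar K^{(i)}=K-\eta\nabla J^{(i)}(K),\qquad K\in\bigcap_i\cK^{(i)}.
\end{equation}
We call $\bar K^{(i)}$ the adapted gains, and $K^\star_\ML$ denotes any global minimizer of \eqref{eq:maml}.

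\begin{assumption}
Every pair $(A^{(i)},B^{(i)})$ is controllable, and $\bigcap_i\cK^{(i)}$ is nonempty.
\end{assumption}

\begin{definition} (Optimality gaps)
Let $J_\avg=\frac1M\sum_iJ^{(i)}$ and $\bar J^\star=\frac1M\sum_iJ^{(i)}(K_i^\star)$. The pre-adaptation gap, the post-adaptation gap and the multi-task bias are
\[
\Delta(K)=J_\avg(K)-\bar J^\star,\qquad \Delta_\ML(K)=J_\ML(K)-\bar J^\star,\qquad \beta=\min_K\Delta(K).
\]
\end{definition}

The bias $\beta$ tends to zero as the tasks approach a common task. The question is whether $\Delta(K^\star_\ML)$ is close to $\beta$ for small $\eta$.

\subsection{Properties of the LQR Cost}

For $K\in\cK$, let $P=Q_K+F^\top PF$ and $\Sigma=\Sigma_0+F\Sigma F^\top$.

\begin{lemma}\label{lem:known} \citep{fazel2018,bu2019}
The cost is analytic on $\cK$ and has compact sub-level sets. For $K\in\cK$,
\begin{gather*}
J=\Tr(P\Sigma_0)=\Tr(Q_K\Sigma),\qquad \nabla J=2(RK-B^\top PF)\Sigma,\\
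J-J^\star\ge\mu\,\sigma_{\min}(R)\|K-K^\star\|^2,\qquad \|\nabla J\|^2\le CJ^3(J-J^\star),
\end{gather*}
where $C$ depends only on the task and $\mu$.
\end{lemma}

These facts imply that a good initialization is either about as good before adaptation as after it, or very bad before it. The proof is in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap} (Dichotomy)
Fix the tasks and $\Gamma>0$. There are $c,C>0$ such that, for all small $\eta$, every $K$ with $\Delta_\ML(K)\le\Gamma$ satisfies
\[
\Delta(K)\le(1+C\eta)\,\Delta_\ML(K)\qquad\text{or}\qquad\Delta(K)\ge c\,\eta^{-1/2}.
\]
In particular, for fixed $\gamma>0$ and all small $\eta$, $\Delta_\ML(K)\le\beta-\gamma$ implies $\Delta(K)\ge c\eta^{-1/2}$.
\end{lemma}

\subsection{Single-Input Plants}

When $n_u=1$, the map $K\mapsto p_K(z):=\det(zI-F)$ is an affine bijection onto the real monic polynomials of degree $n$. Hence $\cK$ is bounded. The convex hull of its closure is a simplex \citep{fam1978}, with the following vertices.

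\begin{definition}\label{def:vertex} (Vertices)
A vertex is a gain $V$ with $p_V(z)=(z-1)^{m_+}(z+1)^{m_-}$ and $m_++m_-=n$. Its order is $m=\max\{m_+,m_-\}\ge n/2$.
\end{definition}

\section{Theoretical Guarantees}

We first bound how close to instability a MAML initialization can be. We then show that the minimizer can come that close.

\subsection{Stability Analysis}

Let $\mathcal C$ be a compact set of controllable tasks with $Q,R\succ0$, and let $\kappa>0$. The constants in \eqref{eq:grad} and in Theorem~\ref{thm:upper} depend only on $\mathcal C$, $\kappa$ and $\Sigma_0$.

\begin{theorem}\label{thm:grad} (Superlinear gradient domination)
For every task in $\mathcal C$ and every $K\in\cK$ with $\|K\|\le\kappa$,
\begin{equation}\label{eq:grad}
J(K)^{1+1/n}+\sup_{|z|\ge1}\|(zI-F)^{-1}\|^2\le C\big(1+\|\nabla J(K)\|\big).
\end{equation}
Conversely, every controllable task has a bounded sequence of stabilizing gains along which $J\to\infty$ and $\|\nabla J\|=O(J^{1+1/n})$.
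\end{theorem}

\begin{theorem}\label{thm:upper} (Pre-adaptation guarantee)
Let the tasks belong to $\mathcal C$, and let $0<\eta\le1$. Suppose that $J_\ML(K)<\infty$ and that $K$ and its adapted gains have norm at most $\kappa$. Then, for every $i$,
\[
J^{(i)}(K)\le C\eta^{-n/(n+1)},
\]
and $K$ stabilizes every plant $(A',B')$ with $\|A'-A^{(i)}\|+\|B'-B^{(i)}\|\le c\sqrt\eta$. If $n_u=1$, the norm condition holds automatically with $\kappa=\kappa(\mathcal C)$, and $J_\ML$ attains its minimum whenever it is finite somewhere.
\end{theorem}

The proofs are in Appendices~\ref{app:grad} and~\ref{app:upper}. Controllability lets the gradient control the whole product $P\Sigma$. Since $P$ has only $n$ eigenvalues, its spectrum leaves a multiplicative gap of order at least $J^{1/n}$ between $\sigma_{\min}(Q)$ and $\|P\|$. Such a gap forces $P\Sigma$ to be large. Neither the number of tasks nor their heterogeneity within $\mathcal C$ enters the bounds.

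\subsection{Convergence to the Stability Boundary}

We now fix a plant $(A,B)$ and let only the cost $\theta=(Q,R)$ vary across tasks. The tasks are held fixed as $\eta\to0$.

\begin{theorem}\label{thm:all} (Any number of inputs)
Let $(A,B)$ be controllable, with $A$ invertible and $B$ of full column rank. Let $M\ge2$. Every neighborhood of every cost contains a nonempty open set of $M$-tuples of costs, each with the following property. There are $\gamma,c>0$ such that, for all small $\eta$,
\[
\inf\Delta_\ML\le\beta-2\gamma,
\]
and every $K$ with $J_\ML(K)\le\inf J_\ML+\gamma$ has $\Delta(K)\ge c\eta^{-1/2}$.
\end{theorem}

\begin{theorem}\label{thm:sharp} (Exact rate)
Let $(A,B)$ be controllable, with $n_u=1$ and $A$ invertible. Let $M\ge3$. Fix a cost $\theta_0$, let $V$ be a vertex farthest from its optimal gain, and let $m$ be the order of $V$. Every neighborhood of $\theta_0$ contains a nonempty open set of $M$-tuples of costs on which, as $\eta\to0$, every global minimizer satisfies
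\[
\|K^\star_\ML-V\|=\Theta\big(\eta^{1/(m+1)}\big),\qquad J^{(i)}(K^\star_\ML)=\Theta\big(\eta^{-m/(m+1)}\big)\quad\text{for all }i.
\]
For every $n$, the case $m=n$ occurs on a nonempty open set of nominal tasks $(A,B,\theta_0)$.
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:sharp} answer our question for single-input plants. The worst-case order is $\eta^{-n/(n+1)}$, and reducing the heterogeneity to any positive level does not improve it.

The proofs are in Appendices~\ref{app:all} and~\ref{app:sharp}. Theorem~\ref{thm:all} uses the boundary point nearest to $K^\star$, which is always a smooth point. Theorem~\ref{thm:sharp} uses the farthest one. We construct a curve of costs that are all solved in one step from near $V$, in the limit $\eta\to0$. We then show that any three of these costs single out $V$.

\begin{remark}
In the second bound of Theorem 3 of \citet{toso2024}, repeated in their Theorem 4, $J^{(i)}(K^\star_\ML)-J^{(i)}(K_i^\star)$ is bounded by a heterogeneity term on a fixed sub-level set, uniformly in small $\eta$. Theorem~\ref{thm:sharp} shows that this is false for the global minimizer of \eqref{eq:maml}. Their bounds on the iterates of the algorithm are not contradicted. On the instances of Theorem~\ref{thm:all}, however, any method that stays in a fixed sub-level set misses $\inf J_\ML$ by more than $\gamma$ for all small $\eta$.
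\end{remark}

\begin{corollary}\label{cor:repair} (Regularization)
For any fixed tasks there is $C>0$ such that, if $\eta$ is small and $C\sqrt\eta\le\alpha\le1$, every minimizer $K$ of $J_\ML+\alpha J_\avg$ satisfies
\[
\Delta_\ML(K)\le\beta,\qquad\Delta(K)\le(1+C\eta)\beta.
\]
If instead $\alpha=o(\sqrt\eta)$, then on the instances constructed for Theorem~\ref{thm:all} every minimizer has $\Delta(K)\ge c\eta^{-1/2}$ for all small $\eta$.
\end{corollary}

\section{Examples}

\noindent\textbf{An integrator with uncertain input gain.} The divergence also occurs under system heterogeneity alone, and with no tuning of the tasks. The proof is in Appendix~\ref{app:rest}.

\begin{proposition}\label{prop:scalar}
Let $x_{t+1}=x_t+B_iu_t$ be scalar, with $Q=R=\Sigma_0=1$, and let $B_0>2/\sqrt3$. If $B_1,\dots,B_M$ are close enough to $B_0$ and not all equal, then $\Delta(K^\star_\ML)=\Theta(\eta^{-1/2})$.
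\end{proposition}

Here a closed-loop pole is within $O(\sqrt\eta)$ of the unit circle, so the order of the margin in Theorem~\ref{thm:upper} is also optimal.

\medskip
\noindent\textbf{High gain with several inputs.} The norm condition in Theorem~\ref{thm:upper} cannot be dropped in general. Take one task with $A=0$ and $B=Q=R=\Sigma_0=I_3$. Then $K^\star=0$ and $J(K)=3+2\sum_{t\ge1}\|K^t\|_F^2$. For the $3\times3$ nilpotent shift $N$, we have $\nabla J(sN)=4(s+s^3)N$. If $4\eta(1+s^2)=1$, then $sN$ adapts exactly to $K^\star$ and thus minimizes $J_\ML$. Its cost is $1+1/(8\eta^2)$.

\section{Conclusions and Future Work}

MAML with a vanishing inner step-size does not reduce to multi-task LQR. Its minimizer can converge to a marginally stable controller even when the tasks are nearly identical. For single-input plants, we determined the exact worst-case order of the resulting cost. A small penalty on the pre-adaptation cost prevents the divergence for any number of inputs. With several inputs and no bound on the gain, the worst-case order remains open, and the last example shows that it can be larger. Our results concern exact inner gradients, and it would be useful to know how much zeroth-order estimation noise is needed to remove the boundary minimizers.

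\newpage
\section{Appendix}

We begin with two auxiliary lemmas and then prove the results of the main text.

\medskip
\noindent\textbf{Notation:} The positive constants $c,C$ may change from line to line, and never depend on $K$ or $\eta$. We write $f\asymp g$ if $cg\le f\le Cg$. The symbol $\int$ denotes the average over the unit circle. A polynomial is Schur if all its roots lie in the open unit disk. For a fixed plant, $J_\theta$ is the cost with weights $\theta=(Q,R)$. On $\cK$ it is linear in $\theta$, and we extend it linearly to all symmetric pairs.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:gram} (Gramian product)
Let $F\in\mathbb R^{d\times d}$ satisfy $\rho(F)<1$ and $\|F\|\le\Gamma$. Let $P=Q_0+F^\top PF$ and $\Sigma=S_0+F\Sigma F^\top$, where $\Gamma^{-1}I\preceq Q_0,S_0\preceq\Gamma I$. Then
\[
\|P\|^{1+1/d}\le C(d,\Gamma)\,\|P\Sigma\|_F.
\]
\end{lemma}

\begin{proof}
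Let $\pi_1\ge\dots\ge\pi_d$ be the eigenvalues of $P$, and put $\pi_{d+1}=1/\Gamma\le\pi_d$. Some $k\le d$ has $\pi_k/\pi_{k+1}\ge(\Gamma\pi_1)^{1/d}$. Let $\Pi$ be the orthogonal projector onto the first $k$ eigenvectors, let $\Pi'=I-\Pi$, and define
\[
S:=P\Pi-F^\top P\Pi F=Q_0-P\Pi'+F^\top P\Pi'F.
\]
The second expression gives $\|S\|_F\le C\pi_{k+1}$. The first gives $\Pi'S\Pi'\preceq0$ and $\Tr(S\Sigma)=\Tr(P\Pi S_0)\ge\pi_1/\Gamma$. Since $S=S\Pi+\Pi S\Pi'+\Pi'S\Pi'$, we obtain
\[
\frac{\pi_1}{\Gamma}\le\Tr(S\Pi\Sigma)+\Tr(S\Pi'\Sigma\Pi)\le2\|S\|_F\|\Pi\Sigma\|_F\le C\frac{\pi_{k+1}}{\pi_k}\|P\Sigma\|_F.
\]
The choice of $k$ completes the proof.
\end{proof}

\noindent\textbf{Frequency-domain form.} Suppose that $n_u=1$. Put $a(z)=\det(zI-A)$ and $b(z)=\adj(zI-A)B$, so that $p_K=a+Kb$. By controllability, $X\mapsto Xb$ maps row vectors bijectively onto the polynomials of degree less than $n$. In particular, $b(z)\neq0$ for all $z$. Parseval's identity gives
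\begin{equation}\label{eq:parseval}
J_\theta(K)=\int\frac{N_{\theta,K}}{|p_K|^2},\qquad N_{\theta,K}=\Tr\big(\diag(Q,R)\,Y\Sigma_0Y^*\big),\qquad Y=\begin{bmatrix}I\\-K\end{bmatrix}\adj(zI-F).
\end{equation}
The function $N_{\theta,K}(z)$ is smooth, and it is positive because $\adj(zI-F)B=b(z)$. As $\cl\cK$ is compact, $J_\theta(K)\asymp\int|p_K|^{-2}$, locally uniformly in positive definite $\theta$.

The next lemma uses the known fact that only two coefficients of a stable polynomial can move to first order at a multiple boundary root; see \citet{burke2001}. We include the short argument.

\begin{lemma}\label{lem:vertex} (Vertices)
Let $n_u=1$, let $V$ be a vertex of order $m$, and put $r=\|K-V\|$.
\begin{itemize}
\item[(a)] $J(K)\ge cr^{-m}$ for all $K\in\cK$ near $V$.
\end{itemize}
Suppose also that $V$ is a vertex farthest from $K^\star$, and put $\nu=K^\star-V$.
\begin{itemize}
\item[(b)] $\langle\nu,K-V\rangle\ge cr$ for all $K\in\cl\cK$.
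\item[(c)] For each $K\in\cK$ near $V$, there is $X$ with $\|X\|\le Cr$, $\langle\nu,X\rangle\ge cr$ and $|\langle\nabla J(K),X\rangle|\le CJ(K)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $K$ near $V$, map the poles near $1$ by $s=(z-1)/(z+1)$ and the poles near $-1$ by $s=(z+1)/(z-1)$. The images are the roots of two real polynomials
\[
h_\pm(s)=s^{m_\pm}+\xi_1^\pm s^{m_\pm-1}+\dots+\xi^\pm_{m_\pm}.
\]
Factorization into coprime monic factors is locally analytic and invertible, and so is the action of these M\"obius maps on coefficients. Hence the $\xi_j^\pm$ are analytic coordinates centered at $V$. Terms with $j>m_\pm$ are omitted below.

Let $K\in\cK$ and $\varrho=\sum_\pm(\xi_1^\pm+\xi_2^\pm)\le1$. Each $h_\pm$ is a product of irreducible factors $s+e$ and $s^2+es+e'$ with $0<e,e'\le\varrho$. Thus $\xi_j^\pm=O(\varrho^2)$ for $j\ge3$, and so $r\asymp\varrho$. Moreover, every root satisfies $|\re s|\le\varrho$ and $|s|\le\sqrt\varrho$.

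(a) Let $h$ be one of $h_\pm$ with degree $m$, and let $\omega$ be the imaginary part of one of its roots. For real $y$ with $|y-\omega|\le\varrho$, we have $|h(\mathrm iy)|\le2\varrho(3\sqrt\varrho)^{m-1}$. Therefore $|p_K|^2\le C\varrho^{m+1}$ on an arc of length at least $c\varrho$. Now apply \eqref{eq:parseval}.

(b) A real monic Schur polynomial of degree one is a convex combination of $z\pm1$. One of degree two is a convex combination of $(z\pm1)^2$ and $z^2-1$. Multiplying factors shows that each $K\in\cl\cK$ is a convex combination of vertices. For a vertex $V'\ne V$, the inequality $\|V'-K^\star\|\le\|\nu\|$ gives $\langle\nu,V'-V\rangle\ge\frac12\|V'-V\|^2\ge c\|V'-V\|$. Taking convex combinations proves (b).

(c) Let $K(\tau)$ be obtained by multiplying all roots of $h_\pm$ by $\exp(\tau)$, which multiplies $\xi_j^\pm$ by $\exp(j\tau)$. Put $X=K'(0)$, and let $E_j^\pm=\partial K/\partial\xi_j^\pm$ at $V$. Then
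\[
X=\sum_\pm\big(\xi_1^\pm E_1^\pm+2\xi_2^\pm E_2^\pm\big)+O(\varrho^2).
\]
Near $V$, the positive $\xi_1^\pm$ and $\xi_2^\pm$ axes lie in $\cl\cK$. By (b), $\langle\nu,E_j^\pm\rangle>0$ for $j=1,2$. This proves the first two claims.

For the third, let $\chi$ be a smooth real function with $\chi(x)=\pm1$ for $\pm x\ge1/2$. The poles of $K(\tau)$ move by the flow $\Psi_\tau$ of the vector field $\chi(\re z)(z^2-1)/2$. This field is Lipschitz on the closed unit disk and tangent to the unit circle. Hence $\Psi_\tau$ preserves the circle and changes all distances by a factor $\exp(O(|\tau|))$. Substitute $z=\Psi_\tau(\zeta)$ in the integral \eqref{eq:parseval} for $K(\tau)$. The distance from $z$ to each pole, the numerator and the arc-length element each change by such a factor, uniformly in $K$. Thus $|\log J(K(\tau))-\log J(K)|\le C|\tau|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

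Suppose that $\Delta(K)<c\eta^{-1/2}$, with $c$ to be chosen. Fix a task and drop its index. The adapted gain $\bar K$ lies in the compact set $\{J\le J^\star+M\Gamma\}$. For some $r_0>0$, the cost and its Hessian are bounded on the $r_0$-neighborhood of this set. For small $\eta$ we have $J(K)\le2Mc\eta^{-1/2}$. Lemma~\ref{lem:known} then gives $\|K-\bar K\|\le C\eta J(K)^2\le r_0$, provided that $c$ is small. Taylor's theorem and Lemma~\ref{lem:known} now yield
\[
J(K)-J(\bar K)\le C\eta\|\nabla J(K)\|^2\le C'\eta\,(J(K)-J^\star).
\]
Rearranging and averaging over tasks gives the first alternative. If $\Delta_\ML(K)\le\beta-\gamma$, that alternative would give $\Delta(K)<\beta$ for small $\eta$, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:grad}}\label{app:grad}

\noindent\textbf{Controlling $P\Sigma$:} Let $G=PF\Sigma$. The Lyapunov equations give $F^\top G=(P-Q_K)\Sigma$ and $GF^\top=P(\Sigma-\Sigma_0)$. Since $\|P\|+\|\Sigma\|\le CJ$ and $K$ is bounded,
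\[
F^\top G-GF^\top=P\Sigma_0-Q_K\Sigma=O(J),\qquad B^\top G=-\tfrac12\nabla J+O(J).
\]
By induction, $(F^jB)^\top G=B^\top G(F^\top)^j+O(J)$ for $j<n$. The matrix $[B,FB,\dots,F^{n-1}B]$ has full row rank, and by compactness its $n$-th singular value is bounded below. Therefore
\begin{equation}\label{eq:G}
\|G\|_F+\|P\Sigma\|_F\le C(\|\nabla J\|+J).
\end{equation}
As $J\asymp\|P\|$, Lemma~\ref{lem:gram} gives $J^{1+1/n}\le C(\|\nabla J\|+J)$. For large $J$, the last term can be absorbed on the left. Hence
\begin{equation}\label{eq:PS}
J^{1+1/n}+\|P\Sigma\|_F\le C(1+\|\nabla J\|).
\end{equation}

\noindent\textbf{Controlling the resolvent:} We use the Hankel argument of \citet{boyd1987}. For unit vectors $u,v\in\mathbb C^n$, put $h_t=u^*F^tv$. The infinite matrix $H=(h_{s+t})_{s,t\ge0}$ has rank at most $n$, and
\[
\|H\|_F^2=\sum_{t\ge0}(t+1)|h_t|^2\le C\sum_{t\ge0}(t+1)\Tr\big(Q_KF^t\Sigma_0(F^t)^\top\big)=C\Tr(P\Sigma).
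\]
Its diagonal and its first superdiagonal each have $\ell_1$ norm at most its nuclear norm. Thus $\sum_t|h_t|\le2\sqrt n\|H\|_F$. This sum bounds $|u^*(zI-F)^{-1}v|$ for $|z|\ge1$, so \eqref{eq:grad} follows from \eqref{eq:PS}.

\medskip
\noindent\textbf{Optimality of the exponent:} By the lemma of \citet{heymann1968}, there are a gain $K_0$ and a vector $g$ such that $(A-BK_0,Bg)$ is controllable. Restrict $J$ to the gains $K_0+gk$, with $k$ a row vector. The stabilizing $k$ form a bounded set $\mathcal D$. On it $J\asymp\Tr\Sigma$, so $J$ is comparable to any LQR cost of this single-input plant. The proof of \eqref{eq:G}, with $Bg$ in place of $B$, gives
\begin{equation}\label{eq:slice}
\|\nabla J\|\le C(\|G\|_F+J)\le C(\|\nabla_kJ\|+J),\qquad\nabla_kJ=g^\top\nabla J.
\end{equation}
Let $V$ be a vertex of order $n$. Extend $\psi=J^{-1/n}$ continuously by zero to the boundary of $\mathcal D$. By Lemma~\ref{lem:vertex}(a), $\psi(k)\le C_0\|k-V\|$ on $\cl\mathcal D$. Take $k_j\in\mathcal D$ with $k_j\to V$, and let $k_j'$ maximize $\psi(k)-2C_0\|k-k_j\|$ on $\cl\mathcal D$. The maximum is positive, so $k_j'\in\mathcal D$ and $2\|k_j'-k_j\|\le\|k_j'-V\|$. It follows that $k_j'\to V$ and $J(k_j')\to\infty$. Maximality gives $\|\nabla\psi(k_j')\|\le2C_0$, that is, $\|\nabla_kJ\|\le2nC_0J^{1+1/n}$ at $k_j'$. We conclude by \eqref{eq:slice}. \qed

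\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We have $\|\nabla J^{(i)}(K)\|=\|K-\bar K^{(i)}\|/\eta\le2\kappa/\eta$. Then \eqref{eq:grad} gives the cost bound and a resolvent bound $C\eta^{-1/2}$. Hence $zI-F-E$ is invertible for $|z|\ge1$ whenever $\|E\|<\sqrt\eta/C$, which gives the margin.

If $n_u=1$, every stabilizing gain solves $Kb=p_K-a$ with $p_K$ Schur. Such gains are bounded uniformly over $\mathcal C$. By the cost bound, a minimizing sequence for $J_\ML$ stays in a compact subset of $\bigcap_i\cK^{(i)}$. Its adapted gains stay in compact sub-level sets too, so any limit point is a minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

\noindent\textbf{Objective:} We construct gains $K_\eta$ with
\begin{equation}\label{eq:goal}
\lim_{\eta\to0}J_\ML(K_\eta)<\min J_\avg,\qquad J_\avg(K_\eta)=O(\eta^{-1/2}).
\end{equation}
The theorem then follows from Lemma~\ref{lem:gap}, with $3\gamma$ equal to the difference in the first inequality.

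Let $\theta_0$ be the given cost, with Riccati solution $P^\star$ and optimal gain $K^\star$. We may assume that
\[
T:=K^\star A^{-1}B=(R+B^\top P^\star B)^{-1}B^\top P^\star B
\]
has distinct eigenvalues. Indeed, $B$ has full column rank, so this holds after an arbitrarily small symmetric perturbation of $P^\star$. We then redefine $Q$ by the Riccati equation.

\medskip
\noindent\textbf{The nearest boundary point is smooth:} By pole placement, some gain is not stabilizing. Let $K_b$ be a nearest such gain to $K^\star$, and put $\nu=K^\star-K_b$. The open ball of radius $\|\nu\|$ about $K^\star$ lies in $\cK$. Consequently:
\begin{itemize}
\item[$(*)$] If a smooth function vanishes at $K_b$ and is positive on $\cK$ near $K_b$, its gradient at $K_b$ is a nonnegative multiple of $\nu$.
\end{itemize}
Near $K_b$, factor $\det(zI-F)=u_Ks_K$ analytically. Here $u_K=z^d+c_{d-1}z^{d-1}+\dots+c_0$, the roots of $u_{K_b}$ lie on the unit circle, and $s_{K_b}$ is Schur.

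The map $K\mapsto u_K$ is a submersion at $K_b$. To see this, choose $g$ with $g^\top\nu\ne0$. The gain $K_b+\tau gg^\top\nu$ lies in the ball for small $\tau>0$, so $(A-BK_b,Bg)$ is stabilizable. For any polynomial $x$ with $\deg x<d$, pole placement on the controllable part gives a row vector $k$ such that $K_b+gk$ has characteristic polynomial $(u_{K_b}+x)s_{K_b}$. This polynomial is affine in $k$, so $u_{K_b+\tau gk}=u_{K_b}+\tau x$ for small $\tau$.

By $(*)$, there cannot be two smooth functions of $(c_j)$ that vanish at $u_{K_b}$, are positive on Schur polynomials, and have independent differentials. If $d\ge3$, the Schur--Cohn test supplies such a pair:
\[
1-c_0^2\pm(c_1-c_0c_{d-1}).
\]
Both are nonnegative at $u_{K_b}$ by continuity, and they vanish there because $c_0^2=1$. If $d=2$ and the roots of $u_{K_b}$ are real, two of the functions $1-c_0$ and $1+c_0\pm c_1$ form such a pair. Hence the spectrum of $A-BK_b$ on the unit circle is one simple real eigenvalue or one simple nonreal pair. Let $\lambda(K)$ continue this eigenvalue, and put $\psi=1-|\lambda|^2$. This equals $1-c_0^2$ or $1-c_0$, respectively. By the submersion property and $(*)$, $\nabla\psi(K_b)=\omega\nu$ with $\omega>0$.

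\medskip
\noindent\textbf{The limiting step:} Split the Lyapunov equation for $\Sigma$ along the spectral subspaces of $\lambda$, of $\bar\lambda$ and of the remaining eigenvalues. All blocks are analytic at $K_b$, except $\Pi_\lambda\Sigma_0\Pi_\lambda^*/\psi$ and its conjugate, where $\Pi_\lambda$ is the spectral projector. Thus $J_\theta=f_\theta/\psi$, where $f_\theta$ is analytic in $K$, linear in $\theta$, and positive at $K_b$ for positive definite $\theta$.

For fixed $\tau>0$, put $K_\eta=K_b+\tau\sqrt\eta\,\nu$. Then $J_\theta(K_\eta)=O(\eta^{-1/2})$ and
\[
K_\eta-\eta\nabla J_\theta(K_\eta)\to K_b+L(\theta)\nu,\qquad L(\theta)=\frac{f_\theta(K_b)}{\omega\tau^2\|\nu\|^4}.
\]
Choose $\tau$ so that the linear functional $L$ satisfies $L(\theta_0)=1$.

\medskip
\noindent\textbf{A useful cost direction:} The linear functional $\Lambda(\theta)=\langle\nabla J_\theta(K^\star),\nu\rangle$ vanishes at $\theta_0$. We claim that it is not identically zero.

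Otherwise, the derivatives of $\Sigma$ and $K\Sigma K^\top$ at $K^\star$ in the direction $\nu$ both vanish. Put $Z=\nu\Sigma\ne0$, with all matrices evaluated at $K^\star$. Differentiating the Lyapunov equation shows that $BZF^\top$ is skew-symmetric. Differentiating $K\Sigma K^\top$ shows that $ZK^{\star\top}$ is skew-symmetric. Hence $BZA^\top$ is skew-symmetric with range in that of $B$, so it equals $B\Omega B^\top$ for a skew-symmetric $\Omega$. Then $Z=\Omega B^\top A^{-\top}$ and $ZK^{\star\top}=\Omega T^\top$, whose skew-symmetry gives $T\Omega=\Omega T^\top$. Write $T=UDU^{-1}$ with $D$ diagonal. The skew-symmetric matrix $U^{-1}\Omega U^{-\top}$ commutes with $D$, whose entries are distinct, so it is zero. This contradicts $Z\neq0$.

\medskip
\noindent\textbf{The tasks:} Let $H=\nabla^2J_{\theta_0}(K^\star)[\nu,\nu]$, which is positive by Lemma~\ref{lem:known}. Since $L$ and $\Lambda$ are linearly independent, some symmetric pair $\theta'$ has $L(\theta')=1$ and $\Lambda(\theta')=-H$. Take $\theta_i=\theta_0+\delta s_i\theta'$, where $\sum_is_i=0$, $\sum_is_i^2=M$ and $\delta>0$ is small. Then $J_\avg=J_{\theta_0}$, and Taylor expansion gives
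\[
\lim_{\eta\to0}J_\ML(K_\eta)=\frac1M\sum_iJ_{\theta_i}(K^\star+\delta s_i\nu)=\min J_\avg+\delta^2\Big(\frac H2+\Lambda(\theta')\Big)+O(\delta^3).
\]
The coefficient of $\delta^2$ is $-H/2$, which proves \eqref{eq:goal}. Both $\frac1M\sum_iJ_{\theta_i}(K_b+L(\theta_i)\nu)$ and $\min J_\avg$ are continuous in the costs. Hence \eqref{eq:goal} holds on an open set. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\noindent\textbf{Objective:} We must locate all global minimizers, including those that might approach other singular boundary points. The following lemma describes the limiting PG steps at any such point. For a real Laurent polynomial $f$, put $\tilde f(z)=f(1/z)$. The Laurent polynomial
\[
\phi_\theta=\tilde b^\top Qb+R\tilde aa
\]
is positive on the unit circle for positive definite $\theta$. All costs and their limits below are positive definite.

\begin{lemma}\label{lem:limit} (Limiting steps)
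Let $\eta_k\to0$, $\theta_k\to\theta$ and $\cK\ni K_k\to K_\infty$. Suppose that $\eta_k\nabla J_{\theta_k}(K_k)$ converges. Then there is a linear functional $\ell$ on $\mathbb R[z,z^{-1}]$, vanishing on all multiples of $p_{K_\infty}$, such that
\[
-\eta_k\langle\nabla J_{\theta_k'}(K_k),X\rangle\to\ell(\phi_{\theta'}Xb)
\]
for every $X$ and every convergent sequence of costs $\theta_k'\to\theta'$.
\end{lemma}

\begin{proof}
Write $p_k=p_{K_k}$. By \eqref{eq:parseval} and Theorem~\ref{thm:grad}, $\varepsilon_k:=\eta_k\int|p_k|^{-2}=O(\eta_k^{1/(n+1)})\to0$.

The matrix $Y$ in \eqref{eq:parseval} satisfies $[zI-A,\,-B]\,Y=p_KI$. By controllability, $[zI-A,\,-B]$ has a bounded pseudoinverse on the unit circle, and its kernel is spanned by $y=(b^\top,a)^\top$. Thus $Y=yv+O(|p_K|)$, where $v=y^*Y/\|y\|^2$ is bounded. It follows that
\[
N_{\theta,K}=\phi_\theta\,\sigma_K+O(|p_K|),\qquad\sigma_K=v\Sigma_0v^*,
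\]
where $\sigma_K$ does not depend on the cost. For continuous $f$ on the circle, define
\[
\ell_k(f)=2\eta_k\re\int\frac{f\,\sigma_{K_k}}{p_k|p_k|^2}.
\]
Differentiating \eqref{eq:parseval} gives the first of the following estimates, locally uniformly in $\theta'$. The second is immediate from the definition:
\begin{equation}\label{eq:ell}
-\eta_k\langle\nabla J_{\theta'}(K_k),X\rangle=\ell_k(\phi_{\theta'}Xb)+O(\varepsilon_k\|X\|),\qquad|\ell_k(p_kf)|\le C\varepsilon_k\sup|f|.
\end{equation}

We show that $\ell_k(f)$ converges for each $f=z^{-j}f_0$ with $j\ge0$ and $f_0\in\mathbb R[z]$. Factor $p_k=u_ks_k$ into real monic polynomials with $u_k\to u$ and $s_k\to s$, where all roots of $u$ and no roots of $s$ lie on the unit circle. The polynomials $u$ and $z^{j+n}\phi_\theta$ are coprime. For large $k$, B\'ezout's identity therefore gives convergent sequences of real polynomials $x_k,g_k$ with $\deg x_k<\deg u\le n$ and
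\[
z^nf_0=z^{j+n}\phi_{\theta_k}x_k+u_kg_k.
\]
Write $x_k=X_kb$. Then $f=\phi_{\theta_k}X_kb+p_k\,z^{-j-n}g_k/s_k$, and $g_k/s_k$ is uniformly bounded on the circle. By \eqref{eq:ell} and the hypothesis, $\ell_k(f)$ converges. Call the limit $\ell(f)$.

On a finite-dimensional space, pointwise convergence of linear functionals is convergence in norm. Thus $\ell_k(f_k)\to\ell(f)$ whenever $f_k\to f$ with bounded degrees. Applying this to both estimates in \eqref{eq:ell} proves the lemma.
\end{proof}

\noindent\textbf{A curve of costs:} Let $J$, $K^\star$ and $P^\star$ be the cost function, optimal gain and Riccati solution for $\theta_0$. Put $\nu=K^\star-V$ and $w=R+B^\top P^\star B$. For $t$ near $1$, let $K^\star_t=V+t\nu$ and $w_t=w/t$. Choose symmetric matrices $P_t$, continuous in $t$, with $P_1=P^\star$ and $B^\top P_t=w_tK^\star_tA^{-1}$. This is possible because $P\mapsto B^\top P$ maps symmetric matrices onto row vectors. Define $\theta(t)=(Q_t,R_t)$ by
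\[
Q_t=P_t-A^\top P_tA+w_tK_t^{\star\top}K^\star_t,\qquad R_t=w_t-B^\top P_tB.
\]
Then $\theta(1)=\theta_0$. For $t$ near $1$, the cost $\theta(t)$ is positive definite, $P_t$ is its stabilizing Riccati solution, and $K^\star_t$ is its optimal gain. For all complex $x,u$,
\[
x^*Q_tx+R_t|u|^2+(Ax+Bu)^*P_t(Ax+Bu)-x^*P_tx=w_t|u+K^\star_tx|^2.
\]
Take $x=b(z)$ and $u=a(z)$ with $|z|=1$, so that $Ax+Bu=zx$. This gives the return difference identity $\phi_{\theta(t)}=w_t|p_{K^\star_t}|^2$ \citep{kalman1964}. With $p=p_V$ and $q=\nu b$, it reads
\begin{equation}\label{eq:phi}
\phi_{\theta(t)}=w\big(t^{-1}p\tilde p+(p\tilde q+\tilde pq)+t\,q\tilde q\big),\qquad\text{where }\tilde p=\pm z^{-n}p.
\end{equation}
Fix distinct $t_1,\dots,t_M$ close enough to $1$ that each $\theta(t_i)$ lies in the given neighborhood. In the next two steps, we consider any sequence $\eta_k\to0$ and any sequence of $M$-tuples of costs converging to $(\theta(t_i))_i$.

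\medskip
\noindent\textbf{Gains near $V$ adapt to all the tasks:} By Lemma~\ref{lem:vertex}(b), there is $r_0>0$ such that $\frac12\|K-K^\star\|^2\le\frac12\|\nu\|^2-c\|K-V\|$ on $\cK\cap\{\|K-V\|\le r_0\}$. Let $\hat K_\eta$ maximize
\[
\tfrac12\|K-K^\star\|^2-\eta J(K)
\]
over this set. A maximizer exists because $J$ diverges at the boundary of $\cK$. Since $V\in\cl\cK$, the maximum tends to $\frac12\|\nu\|^2$, and so $\hat K_\eta\to V$. For small $\eta$, the maximizer is thus a stationary point, which means that
\[
\hat K_\eta-\eta\nabla J(\hat K_\eta)=K^\star.
\]
Apply Lemma~\ref{lem:limit} to $\hat K_{\eta_k}$. The resulting functional vanishes on multiples of $p$, and $\phi_{\theta(t)}-t\phi_{\theta_0}$ is such a multiple by \eqref{eq:phi}. The limiting step for $\theta(t)$ is therefore $t\nu$. Hence the adapted gains tend to $K^\star_{t_i}$, and $\Delta_\ML(\hat K_{\eta_k})\to0$.

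\medskip
\noindent\textbf{No other limit does:} Let $K_k$ be any global minimizers; they exist by Theorem~\ref{thm:upper}. Then $\Delta_\ML(K_k)\to0$, so by Lemma~\ref{lem:known} their adapted gains also tend to $K^\star_{t_i}$. Pass to a subsequence with $K_k\to K_\infty$. Lemma~\ref{lem:limit} gives a functional $\ell$ such that, for all $X$ and $t\in\{t_1,\dots,t_M\}$,
\begin{equation}\label{eq:rigid}
\langle V-K_\infty,X\rangle+t\langle\nu,X\rangle=\ell(\phi_{\theta(t)}Xb).
\end{equation}
By \eqref{eq:phi}, both sides are linear combinations of $t^{-1}$, $1$ and $t$. Since $M\ge3$, their coefficients agree. In particular,
\[
\ell(p\tilde p\,Xb)=0,\qquad\langle V-K_\infty,X\rangle=w\,\ell\big((p\tilde q+\tilde pq)Xb\big).
\]
In $\mathbb R[z,z^{-1}]$, every element is congruent modulo $p_{K_\infty}$ to a polynomial of degree less than $n$. The first identity thus shows that $\ell$ vanishes on all multiples of $p^2$. In the second, take $X=V-K_\infty$, so that $Xb=p-p_{K_\infty}$. We obtain
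\[
\|V-K_\infty\|^2=w\,\ell\big(p^2(\tilde q\pm z^{-n}q)\big)=0.
\]
Hence $K_\infty=V$. Moreover, \eqref{eq:rigid} also holds at $t=1$, so $K_k-\eta_k\nabla J(K_k)\to K^\star$.

The sequences were arbitrary. For each $\delta>0$, there are therefore an open neighborhood of $(\theta(t_i))_i$ and $\eta_0>0$ such that, for costs in this neighborhood and $\eta<\eta_0$, every global minimizer $K$ satisfies
\begin{equation}\label{eq:local}
\|K-V\|\le\delta,\qquad\|\eta\nabla J(K)+\nu\|\le\delta.
\end{equation}

\noindent\textbf{The rate:} Fix a small $\delta$. Let $r=\|K-V\|$, and take $X$ from Lemma~\ref{lem:vertex}(c). By \eqref{eq:local},
\[
(c-C\delta)r\le\langle-\eta\nabla J(K),X\rangle\le C\eta J(K).
\]
Thus $r\le C\eta J(K)$. Together with $J(K)\ge cr^{-m}$, this gives $J(K)\ge c\eta^{-m/(m+1)}$.

For the upper bound, use a real change of basis, bounded with bounded inverse near $V$, to write $F=\diag(F_+,F_-)$ with the eigenvalues of $F_\pm$ near $\pm1$. The off-diagonal blocks of $P$ and $\Sigma$ are bounded, because products of eigenvalues from different blocks are near $-1$. The diagonal blocks $P_\pm,\Sigma_\pm$ satisfy the hypotheses of Lemma~\ref{lem:gram} in dimensions $m_\pm\le m$. The diagonal blocks of $P\Sigma$ are $P_\pm\Sigma_\pm+O(1)$. Lemma~\ref{lem:gram}, \eqref{eq:PS} and \eqref{eq:local} give
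\[
J(K)^{1+1/m}\le C(1+\|P\Sigma\|_F)\le C/\eta.
\]
Hence $J^{(i)}(K)\asymp J(K)\asymp\eta^{-m/(m+1)}$. Finally, $cJ(K)^{-1/m}\le r\le C\eta J(K)$ gives $r\asymp\eta^{1/(m+1)}$.

\medskip
\noindent\textbf{The case $m=n$:} Let $A$ be the upper shift matrix, $B=e_n$, $Q=I$ and $R=1$. Then $P^\star=\diag(1,\dots,n)$ and $K^\star=0$, and $K$ is the coefficient vector of $p_K-z^n$. The coefficients of $(z-1)^{m_+}(z+1)^{m_-}$ are bounded in absolute value by those of $(z+1)^n$. The bound is strict at $z^{n-1}$ unless $m=n$. Hence every farthest vertex has order $n$. By continuity this holds for all nearby tasks, and those with invertible $A$ form a nonempty open set. \qed

\subsection{Proofs of Corollary~\ref{cor:repair} and Proposition~\ref{prop:scalar}}\label{app:rest}

\noindent\textbf{Corollary~\ref{cor:repair}:} For small $\eta$, a PG step from a fixed minimizer of $J_\avg$ increases no task's cost. A minimizer $K$ of the regularized objective therefore satisfies $\Delta_\ML(K)+\alpha\Delta(K)\le(1+\alpha)\beta$. Since $\Delta(K)\ge\beta$ and $\Delta_\ML(K)\ge0$, we get $\Delta_\ML(K)\le\beta$ and $\Delta(K)\le2\beta/\alpha$. If $\alpha\ge C\sqrt\eta$ with $C$ large, this excludes the second alternative in Lemma~\ref{lem:gap}.

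If $\alpha=o(\sqrt\eta)$, the gains in \eqref{eq:goal} have $\Delta_\ML(K_\eta)+\alpha\Delta(K_\eta)\to\beta-3\gamma$. Every minimizer then has $\Delta_\ML\le\beta-\gamma$ for small $\eta$, and Lemma~\ref{lem:gap} applies. \qed

\medskip
\noindent\textbf{Proposition~\ref{prop:scalar}:} For input gain $B$,
\[
J(K)=\frac{1+K^2}{BK(2-BK)},\qquad J'(K)=\frac{2(K^2+BK-1)}{BK^2(2-BK)^2},\qquad K^\star(B)=\frac{\sqrt{B^2+4}-B}{2}.
\]
At $B_0$, we have $\vartheta:=-\,d\log K^\star/d\log B=B_0/\sqrt{B_0^2+4}\in(\frac12,1)$. Suppose that $|B_i-B_0|\le\epsilon$. By the sign of $J'$, a minimizer of $J_\avg$ has the form $\hat K=K^\star(\hat B)$ with $\min_iB_i\le\hat B\le\max_iB_i$. From $K_\eta=(\eta/(2\hat B\hat K))^{1/2}$, the adapted gains tend to $\hat B\hat K/B_i$. With $\delta_i=\log(B_i/\hat B)$,
\[
\log\frac{\hat K}{K^\star(B_i)}=(\vartheta+O(\epsilon))\,\delta_i,\qquad\log\frac{\hat B\hat K/B_i}{K^\star(B_i)}=(\vartheta-1+O(\epsilon))\,\delta_i.
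\]
For $K$ within $O(\epsilon)$ of $K^\star(B_0)$, the gap of task $i$ is $(h+O(\epsilon))\log^2(K/K^\star(B_i))$, with $h=h(B_0)>0$. Hence
\[
\lim_{\eta\to0}\Delta_\ML(K_\eta)=\Big(\frac{(1-\vartheta)^2}{\vartheta^2}+O(\epsilon)\Big)\beta.
\]
The $B_i$ are not all equal, so $\beta>0$, and the limit is less than $\beta$ for small $\epsilon$. Lemma~\ref{lem:gap} gives the lower bound, and Theorem~\ref{thm:upper} with $n=1$ gives the upper bound. \qed

\end{document}
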